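# RANDOM RIGHT-HAND SIDES AND THE STRONG CONVERGENCE OF THE PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Let $H$ be a separable real Hilbert space, $f$ a proper lower semicontinuous convex function on $H$, and $A=\partial f$ the associated maximal monotone operator. Suppose that $A$ is surjective, so that the equation $y\in Ax$ has a solution for every right-hand side $y$. Given a point $x_0$ and steps $\lambda_n>0$ with $\sum\lambda_n=\infty$, the proximal point algorithm computes

$$x_n=(I+\lambda_nA)^{-1}(x_{n-1}+\lambda_ny),\qquad n\ge1. \tag{1}$$

This sequence converges weakly to a solution (R. T. Rockafellar [19], H. Brézis – P.-L. Lions [8], O. Güler [11]).

Convergence in norm can fail. This was shown by Güler [11], after examples of A. Genel – J. Lindenstrauss [10] for nonexpansive mappings and of J.-B. Baillon [2] for gradient flows. Further examples come from the work of H. Hundal [12] (see [4]), and simpler ones were recently found by H. H. Bauschke – T. T. Tung [5, 6]. Each of them is built for one particular right-hand side.

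In the opposite direction, L. D. Muu and D. B. Khang [15, Theorem 3] obtained strong convergence, with unit steps, for a surjective operator $A$ such that $I-(I+A)^{-1}$ is locally surjective. Their argument moves the right-hand side slightly, to points where $A^{-1}$ is single-valued. This suggests the following question. If only surjectivity is assumed, is the convergence still strong for *almost every* right-hand side?

For Baire category the answer is classical. The conjugate $f^*$ is Fréchet differentiable outside a meagre set (E. Asplund [1]), and even outside a $\sigma$-porous set (D. Preiss – L. Zajíček [18]). At every point $y$ of Fréchet differentiability the convergence is strong. There are also generic results in which the operator itself varies [16, 21].

These facts do not decide the question for measure. The complement of a $\sigma$-porous set can be null on every line (D. Preiss – J. Tišer [17]), and the points of Fréchet differentiability can form a Gauss null set (J. Matoušek – E. Matoušková [14]). Nor does failure of differentiability force the algorithm to fail: for even $f$, $y=0$ and unit steps, the convergence is always strong [3].

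We show that the answer depends on the number of parameters in the right-hand side. Let $L$ be a subspace of dimension one or two. For every $f$ and every step sequence as above, there is a residual set of points $a$ such that the convergence is strong for almost every $y\in a+L$ and all starting points.

In dimension three the opposite can happen. On infinite-dimensional $H$ we construct a coercive convex function with Lipschitz gradient for which, on *every* three-dimensional affine subspace, strong convergence fails for almost every $y$. The same function serves for all bounded step sequences and for any prescribed starting point, which may even be a Lipschitz function of $y$. In particular, strong convergence then fails with probability one when $y$ has a nondegenerate Gaussian distribution. A comparable change between dimensions two and three is known for porous sets on typical $C^1$ surfaces [13, 20]. Those results concern curved surfaces and are not used here.

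Section 1 contains some estimates for the iterates and the convergence theorem. Section 2 is devoted to the counterexample.

## 1. STRONG CONVERGENCE ON LINES AND PLANES

We keep the assumptions of the introduction and put $g=f^*$, $\sigma_0=0$ and $\sigma_n=\lambda_1+\dots+\lambda_n$. The function $g$ is finite, hence continuous, and $A^{-1}=\partial g$ is bounded on a neighbourhood of each compact set. Let $\bar x(y)$ be the element of least norm in $A^{-1}y$. It is a Borel function of $y$, being the pointwise limit of the Yosida approximations of $A^{-1}$.

The starting point is allowed to be a Lipschitz function $x_0(y)$. Since resolvents are nonexpansive,

$$\|x_n(y)-x_n(y')\|\le\|x_0(y)-x_0(y')\|+\sigma_n\|y-y'\|. \tag{2}$$

For $n\ge1$ put

$$h_n=\frac{x_{n-1}-x_n}{\lambda_n},\qquad E_n=f(x_n)+g(y)-\langle x_n,y\rangle\ge0,$$

so that $y+h_n\in Ax_n$. A *cube* is a compact cube in a finite-dimensional affine subspace, equipped with the Lebesgue measure $|\cdot|$ of that subspace.

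The first lemma collects known estimates (compare [8, 11]).

**LEMMA 1.** *Fix $y$ and let $R=\|x_0-\bar x\|$. Then $\|x_n-\bar x\|$ is nonincreasing, and*

$$\sum\lambda_nE_n\le R^2,\qquad \sum\lambda_n\sigma_n\|h_n\|^2\le R^2,\qquad \sigma_n\|h_n\|\le R.$$

*Proof.* The subgradient inequality gives $E_n\le\langle h_n,x_n-\bar x\rangle$. Hence

$$\|x_{n-1}-\bar x\|^2-\|x_n-\bar x\|^2\ge2\lambda_nE_n+\lambda_n^2\|h_n\|^2 .$$

It also gives $E_{k-1}-E_k\ge\lambda_k\|h_k\|^2$ for $k\ge2$, so $E_n\ge\sum_{k>n}\lambda_k\|h_k\|^2$. Summation yields the first bound, as well as

$$\sum(\sigma_k^2-\sigma_{k-1}^2)\|h_k\|^2\le R^2 .$$

This implies the second bound. It implies the third because $\|h_n\|$ is nonincreasing, by the monotonicity of $A$. ∎

In the mean, the factor $\sigma_n$ in (2) can be replaced by its square root. Both of our theorems depend on this.

**LEMMA 2.** *For every cube $\Omega$ there is a constant $C$ such that, for all $n$ and all $v$ parallel to $\Omega$ with $\|v\|\le1$,*

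$$\int_\Omega\|x_n(y+v)-x_n(y)\|^2\,dy\le C(1+\sigma_n)\|v\|^2 .$$

*Proof.* Let $D_n=x_n(y+v)-x_n(y)$. Monotonicity gives $\langle D_n,\lambda_nv+D_{n-1}-D_n\rangle\ge0$, whence

$$\|D_n\|^2\le\|D_{n-1}\|^2+2\lambda_n\langle D_n,v\rangle .$$

By Lemma 1 the functions $x_n$ are bounded on compact sets, uniformly in $n$. Therefore

$$\Big\|\int_\Omega D_n\Big\|\le C\,|\Omega\,\triangle\,(\Omega+v)|\le C'\|v\| .$$

Integrate the preceding inequality and sum over $n$. ∎

We also need the following known result.

**LEMMA 3** (E. Asplund [1]; M. Fabian [9], J. M. Borwein – D. Preiss [7]). *Let $G$ be a continuous convex function on $H$. Its points of Fréchet differentiability form a dense $G_\delta$ set $\mathcal D$. For a dense set of points $a\in\mathcal D$ there is a constant $C_0>0$, depending on $a$, such that*

$$G(a+v)\le G(a)+\langle\nabla G(a),v\rangle+C_0\|v\|^2\quad\text{for all small }v. \tag{3}$$

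**THEOREM 1.** *Let $A=\partial f$ be surjective, let $\sum\lambda_n=\infty$, and let $L\subset H$ be a linear subspace of dimension one or two. There is a residual set of points $a\in H$ such that, for almost every $y\in a+L$, every sequence $\{z_n\}$ satisfying*

$$\sum_n\|z_n-(I+\lambda_nA)^{-1}(z_{n-1}+\lambda_ny)\|<\infty$$

*converges strongly to the solution $\bar x(y)$.*

*Proof.* We first treat the exact algorithm, with a constant starting point $x_0$ and a fixed unit cube $\Omega\subset L$. Define elements of $L^2(\Omega;H)$ by $X(a)=\bar x(a+\cdot)$ and $X_n(a)=x_n(a+\cdot)$, and let

$$r(a)=\inf_n\|X_n(a)-X(a)\|_{L^2}.$$

For measurable $S\subset\Omega$, the function $G_S(a)=\int_Sg(a+l)\,dl$ is convex and continuous, and $\int_SX(a)\in\partial G_S(a)$. We apply Lemma 3 to $G=G_\Omega$.

*Step 1: $r(a)=0$ whenever (3) holds.* Omit $a$ from the notation. The quantity $g(y+v)-g(y)-\langle\bar x(y),v\rangle$ is nonnegative. By Fenchel's inequality it is also at least $\langle x_n(y)-\bar x(y),v\rangle-E_n(y)$. So (3) gives, for every $S$ and all small $v$,

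$$\Big\langle\int_S(X_n-X),v\Big\rangle-\int_SE_n\le C_0\|v\|^2 .$$

The functions $X_n-X$ are uniformly bounded. If $|S|$ is small, we may therefore take $v=(2C_0)^{-1}\int_S(X_n-X)$ and obtain

$$\Big\|\int_S(X_n-X)\Big\|^2\le4C_0\int_SE_n .$$

Divide $\Omega$ into dyadic cubes $S$ of small side $s$, and let $M_s$ be the operator of averaging over these cubes. Since $\dim L\le2$, we have $|S|\ge s^2$. Hence

$$\|M_s(X_n-X)\|_{L^2}^2\le4C_0s^{-2}\int_\Omega E_n . \tag{4}$$

On the other hand, Lemma 2 gives

$$\|X_n-M_sX_n\|_{L^2}^2\le\sum_S\frac1{|S|}\int_S\int_S\|X_n(l)-X_n(l')\|^2\,dl\,dl'\le C(1+\sigma_n)s^2 . \tag{5}$$

By Lemma 1, $\sum\lambda_n\int_\Omega E_n<\infty$, whereas $\sum\lambda_n/\sigma_n=\infty$. Thus, along a subsequence, $\sigma_n\int_\Omega E_n\le\theta_n^2$ with $0<\theta_n\to0$. Choose the dyadic number $s=s_n$ so that $\theta_n\le\sigma_ns^2<4\theta_n$. The right-hand sides of (4) and (5) then tend to zero, and $M_sX\to X$. So $r(a)=0$.

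*Step 2: $r=0$ on a residual set.* Since $G=G_S+G_{\Omega\setminus S}$, every $G_S$ is Fréchet differentiable on $\mathcal D$. By convexity its gradient $\int_SX(a)$ is continuous on $\mathcal D$. As $X$ is locally bounded, it is continuous from $\mathcal D$ to the weak topology of $L^2(\Omega;H)$.

Given $\varepsilon>0$, cover $L^2(\Omega;H)$ by countably many closed balls of diameter $\varepsilon$. Their preimages are closed in the Baire space $\mathcal D$. So every nonempty open subset of $\mathcal D$ contains a nonempty open subset $U$ with $\operatorname{diam}X(U)\le\varepsilon$. By Step 1 there are $a\in U$ and $n$ with $\|X_n(a)-X(a)\|_{L^2}<\varepsilon$. By (2), $r<3\varepsilon$ on a neighbourhood of $a$ in $U$. Thus $\{r<3\varepsilon\}$ contains a dense open subset of $\mathcal D$, which proves the claim.

*Step 3.* If $r(a)=0$, then $x_n(y)\to\bar x(y)$ for almost every $y\in a+\Omega$, because $\|x_n-\bar x\|$ is nonincreasing. Intersect the residual sets obtained for countably many cubes covering $L$, a countable dense set of starting points, and all the tails $\{\lambda_n\}_{n>N}$.

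Let $a$ lie in this intersection. For almost every $y\in a+L$, nonexpansiveness shows that the exact algorithm, started at any index $N$ from any point, converges to $\bar x(y)$. Comparing $\{z_n\}$ with the exact sequence started from $z_N$, we see that $\limsup\|z_n-\bar x(y)\|$ is at most the sum of the errors made after step $N$. Let $N\to\infty$. ∎

## 2. FAILURE OF STRONG CONVERGENCE IN DIMENSION THREE

In this section $H$ is infinite-dimensional.

**THEOREM 2.** *There is a differentiable convex function $f$ on $H$, with $f(x)\ge\|x\|^2/10-1$, whose gradient $A$ is nonexpansive and surjective and has the following property. Suppose that*

*(i) the steps $\lambda_n>0$ are bounded and $\sum\lambda_n=\infty$;*

*(ii) the starting point $x_0(y)$ is a Lipschitz function of $y$, for instance a constant.*

*Then in every three-dimensional affine subspace of $H$, for almost every $y$, the sequence (1) has no strongly convergent subsequence.*

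The plan is to attach to each $p\in H$ curves $t\mapsto\Phi^i_t(p)$, $i\ge1$, on the unit sphere, and to make a component of $x_n(y)$ follow a small copy of a curve attached to $y$. The slow passage from one orthogonal direction to the next goes back to [2, 12]. The use of almost orthogonal directions to make a set small on all cubes of a fixed dimension comes from [14, 17]. The dependence on $p$ is given by the standard feature map of the Gaussian kernel, whose one-variable form is used in [5, 6].

We begin with a curve $\gamma=(\gamma_m)_{m\ge1}$ in $\ell_2$. Let $N_m=\exp(m^3)$. For $t\ge3$ put

$$\gamma_m(t)=\cos\Big(\frac\pi2\big((\log t)^{1/3}-m\big)\Big)\quad\text{if }N_{m-1}<t<N_{m+1},$$

and $\gamma_m(t)=0$ otherwise. Thus $\gamma$ runs along the quarter circles joining consecutive unit vectors. It has at most two nonzero coordinates at any time, and $t\mapsto\langle\gamma(t),\gamma(r)\rangle$ is nondecreasing for $t\le r$. Its speed

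$$\beta(t)=\frac\pi6\,t^{-1}(\log t)^{-2/3}$$

is decreasing and at most $1/t$. The function $\varphi(t)=\int_t^\infty\beta^2$ is of exact order $t^{-1}(\log t)^{-4/3}$, and so is integrable.

Fix an orthonormal basis $\{e_k\}_{k\ge1}$ of $H$. Write $p_k=\langle p,e_k\rangle$, and let $R_k$, $k\ge0$, be the orthogonal projection onto the closed span of $e_{k+1},e_{k+2},\dots$. Let $\kappa$ range over the finitely supported sequences of nonnegative integers. For $i,m\ge1$, assign to the triples $(i,m,\kappa)$ distinct basis vectors $e_{i,m,\kappa}$, in such a way that the index of $e_{i,m,\kappa}$ exceeds every element of the support of $\kappa$. Put $\delta_m=N_{m-1}^{-0.48}$ and

$$\Gamma_{im}(p)=\exp\Big(-\frac{\|p\|^2}{\delta_m^2}\Big)\sum_\kappa\prod_k\frac{(\sqrt2\,p_k/\delta_m)^{\kappa_k}}{\sqrt{\kappa_k!}}\;e_{i,m,\kappa}.$$

Vectors belonging to different pairs $(i,m)$ are orthogonal. Summing the exponential series gives

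$$\langle\Gamma_{im}(p),\Gamma_{im}(p')\rangle=\exp(-\|p-p'\|^2/\delta_m^2). \tag{6}$$

Only sequences $\kappa$ supported in $\{1,\dots,k\}$ contribute to the first $k+1$ coordinates. The same summation therefore gives

$$\|(I-R_{k+1})\Gamma_{im}(p)\|\le\exp(-\|R_kp\|^2/\delta_m^2). \tag{7}$$

Let $H_i$ be the closed span of the vectors $e_{i,m,\kappa}$ with given $i$. Let $\pi_i$ be the orthogonal projection onto $H_i$, and $\pi_i^\perp=I-\pi_i$. Define the unit vectors

$$\Phi^i_t(p)=\sum_m\gamma_m(t)\,\Gamma_{im}(p)\in H_i .$$

Finally, put $c_i=2^{-i}$ and $K_i=c_i^{-5}\exp(c_i^{-9})$. Choose $T_i$ so large that

$$T_i^{-0.01}\le c_i^5/K_i,\qquad\int_{T_i}^\infty\varphi\le c_i^3, \tag{8}$$

and that, for all $t\ge T_i$,

$$c_i\varphi(t)\ge5t^{-1.05},\qquad\text{and}\qquad\delta_m\le t^{-0.479}\ \text{ whenever }\gamma_m(t)\ne0 . \tag{9}$$

The last requirement can be met because $\log N_{m-1}/\log N_{m+1}\to1$. Note also that $\gamma_m(t)\ne0$ implies $\delta_m^{-2}\le t^{0.96}$.

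We call a point $y$ *$i$-regular* if

$$|\langle y,\Phi^i_t(p)\rangle|\le t^{-1.1}+\tfrac18\|p-y\|^2\quad\text{for all }p\in H,\ t\ge T_i .$$

These points form a closed set. The next lemma is the only place where the dimension three is used.

**LEMMA 4.** *In every three-dimensional cube $\Omega$, the measure of the set of points which are not $i$-regular tends to zero as $i\to\infty$.*

*Proof.* Let $\alpha>0$ be small and put $r=\alpha^{0.43}$. Call an index $m$ *fine* if $\delta_m\le2\alpha^{0.435}$. For such $m$,

$$\exp(-r^2/\delta_m^2)\le\exp(-\alpha^{-0.01}/4)\le\alpha^2 . \tag{10}$$

Let $Z_\alpha$ be the set of $y\in\Omega$ such that $|\langle y,\Gamma_{im}(p)\rangle|>\alpha$ for some $i$, some fine $m$ and some $p$ with $\|p-y\|<r$. We claim that

$$|Z_\alpha|\le C\alpha^{0.05}, \tag{11}$$

where $C$ depends only on $\Omega$.

The numbers $\mu_k=\max_{y\in\Omega}\|R_ky\|$ decrease to zero, and $\mu_0>0$. Choose $k$ with $\mu_{k+1}<\alpha^{0.38}\le\mu_k$. There is a unit vector $u$ for which the affine function $\langle R_ky,u\rangle$ has maximum modulus $\mu_k$ on $\Omega$. If this function has modulus less than $2r$ somewhere in $\Omega$, its gradient along $\Omega$ has norm at least $\mu_k/(2\operatorname{diam}\Omega)$. Consequently the set $\{y\in\Omega:\|R_ky\|<2r\}$ lies in a slab of width at most $Cr/\mu_k\le C\alpha^{0.05}$.

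Now let $y\in Z_\alpha$ satisfy $\|R_ky\|\ge2r$, and take $i,m,p$ as in the definition of $Z_\alpha$. Then $\|R_kp\|\ge r$, so (7) and (10) give

$$|\langle R_{k+1}y,\Gamma_{im}(p)\rangle|>\alpha-\mu_0\alpha^2\ge\alpha/2 .$$

By convexity, some vertex $v$ of $\Omega$ satisfies

$$|\langle R_{k+1}v,\Gamma_{im}(p)\rangle|>\alpha/2 . \tag{12}$$

Fix $v$. Consider $J$ points $p$ at mutual distances at least $r$, each satisfying (12) for some $i$ and some fine $m$. By (6) and (10), the corresponding unit vectors $\Gamma_{im}(p)$ have mutual inner products of modulus at most $\alpha^2$. Adding them with suitable signs and using $\|R_{k+1}v\|<\alpha^{0.38}$, we get

$$J^2\alpha^2/4\le\alpha^{0.76}(J+J^2\alpha^2).$$

Hence $J\le8\alpha^{-1.24}$. Taking a maximal family for each vertex, we cover the points $y$ under consideration by at most $64\alpha^{-1.24}$ balls of radius $2r$. These meet $\Omega$ in total measure at most $C\alpha^{-1.24}r^3=C\alpha^{0.05}$. This proves (11).

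Suppose that $y\in\Omega$ is not $i$-regular. There are then $p$, $t\ge T_i$ and $m$ with $\gamma_m(t)\ne0$ such that

$$\xi:=|\langle y,\Gamma_{im}(p)\rangle|>\tfrac12t^{-1.1}+\tfrac1{16}\|p-y\|^2 .$$

Take the integer power $\alpha$ of $2$ with $\alpha<\xi\le2\alpha$. We have $\alpha<\nu_i:=\max_{y\in\Omega}\|\pi_iy\|$, and $\nu_i\to0$ because the spaces $H_i$ are orthogonal. For large $i$ it follows that $\|p-y\|<\sqrt{32\alpha}<\alpha^{0.43}$. Moreover $t^{-1.1}<4\alpha$, so (9) gives $\delta_m\le(4\alpha)^{0.435}\le2\alpha^{0.435}$. Thus $y\in Z_\alpha$. Summing (11) over the possible values of $\alpha$ gives the bound $C\nu_i^{0.05}$. ∎

We now construct $f$. Call a continuous function $\psi:H\to\mathbb R$ *$i$-admissible* if $\psi(x)-\frac14\|\pi_i^\perp x\|^2$ is convex. Let $f_i$ be the supremum of the $i$-admissible functions satisfying

$$\psi(p+\Phi^i_t(p))\le\tfrac12\|p\|^2+c_i\varphi(t)\quad\text{for all }p\in H,\ t\ge T_i . \tag{13}$$

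Let $f_i^0$ be the supremum of those satisfying

$$\psi(p-\Phi^i_{T_i}(p))\le\tfrac12\|p\|^2\quad\text{for all }p\in H. \tag{14}$$

Put $\tau_i=T_i^{-0.98}$ and $\hat f_i=f_i^0+\frac{\tau_i}2\|\cdot\|^2$. The function $f_i$ will produce the motion along the curve. The function $\hat f_i$ will displace the solution so that the iterates arrive at the beginning of the curve.

Both $f_i$ and $\hat f_i$ are proper, lower semicontinuous and convex, and they remain convex after subtraction of $\frac14\|\pi_i^\perp x\|^2$. The function $\frac14\|x\|^2-\frac12$ is admissible and satisfies (13) and (14). Together with (13) and (14) at $p=0$, this shows that $f_i^*(u)$ and $\hat f_i^*(u)$ lie between $-\|u\|-1$ and $\|u\|^2+\frac12$. Their subgradients are therefore bounded on bounded sets, uniformly in $i$. Define

$$g(u)=\tfrac12\|u\|^2+\sum_{i\ge1}c_i\big(f_i^*(u)+\hat f_i^*(u)\big),\qquad f=g^*,\qquad A=\partial f .$$

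The function $g$ is continuous, strongly convex with modulus one, and at most $\frac52\|u\|^2+1$. Hence $f$ is differentiable, $f(x)\ge\|x\|^2/10-1$, and $A$ is nonexpansive and surjective.

The set $A^{-1}u=\partial g(u)$ consists exactly of the points

$$x=u+\sum_ic_iw^i,\qquad w^i\in\partial f_i^*(u)+\nabla\hat f_i^*(u). \tag{15}$$

Indeed, these points form a weakly compact convex set, and by dominated convergence its support function is the directional derivative of $g$ at $u$.

Let $u,u'$ range over a bounded set. If $b,b'$ are subgradients of $f_j^*$, or of $\hat f_j^*$, at $u,u'$, then

$$\tfrac12\|\pi_j^\perp(b-b')\|^2\le\langle b-b',u-u'\rangle\le C\|u-u'\| .$$

Use this for $j=i$, and also for $j\ne i$, where $\pi_i=\pi_i\pi_j^\perp$. It follows that any two representations (15) satisfy

$$\|\pi_i(x-x')-c_i(w^i-w'^{\,i})\|\le C\|u-u'\|^{1/2}, \tag{16}$$

with $C$ independent of $i$. This allows us to study one index $i$ at a time. From now on we usually omit it from $c$, $T$, $\tau$, $\pi$ and $\Phi$.

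**LEMMA 5.** *Let $y,y'$ be $i$-regular and let $\|h\|,\|h'\|\le1$. Take*

$$w\in\partial f_i^*(y+h)+\nabla\hat f_i^*(y+h),\qquad w'\in\partial f_i^*(y'+h')+\nabla\hat f_i^*(y'+h'),$$

*and put $\bar d=\nabla\hat f_i^*(y)$. The following statements hold, with $C$ depending only on a bound for $\|y\|$ and $\|y'\|$.*

*(i) We have $y\in\partial f_i^*(y)$ and $\|\bar d-y+\Phi_T(y)\|^2\le CT^{-0.02}$.*

*(ii) If $0<s=\|y-y'\|\le1$, then*

$$|\langle w-2y,\,w'-2y'\rangle|\le4s+Cs^{-2}\big(\|h\|+\|h'\|+T^{-0.9}\big).$$

*(iii) Let $T\le t'<t\le2t'$, $\lambda=t-t'$ and $q=c\,(\Phi_{t'}(y)-\Phi_t(y))/\lambda$. Then $\|q\|\le2/t$ and*

$$\langle w-y-\bar d-\Phi_t(y),\,h-q\rangle\ge-C(1+\lambda)\varphi(t)-T^{0.98}t^{-2}.$$

*Proof.* Write $w=b+d$ with $b\in\partial f_i^*(y+h)$ and $d=\nabla\hat f_i^*(y+h)$, and similarly $w'=b'+d'$. Put

$$\Delta(x)=f_i(x)-\langle x,y\rangle+\tfrac12\|y\|^2,\qquad\hat\Delta(x)=\hat f_i(x)-\langle x,y\rangle+\tfrac12\|y\|^2,$$

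$$\ell(x)=\langle x,y\rangle-\tfrac12\|y\|^2+\tfrac14\|\pi^\perp(x-y)\|^2 .$$

Since $y$ is regular and $\Phi_r(p)\in H_i$, we have for $r\ge T$

$$\ell(p\pm\Phi_r(p))\le\tfrac12\|p\|^2-\tfrac18\|p-y\|^2+r^{-1.1}.$$

If $\psi$ is continuous and convex, then $\psi+\ell$ is admissible. The definitions of $f_i$ and $\hat f_i$ therefore give two implications, whose hypotheses are required for all $p\in H$ and $r\ge T$:

$$\psi(p+\Phi_r(p))\le\tfrac18\|p-y\|^2+c\varphi(r)-r^{-1.1}\ \Longrightarrow\ \psi\le\Delta, \tag{17}$$

$$\psi(p-\Phi_T(p))\le\tfrac18\|p-y\|^2\ \Longrightarrow\ \psi\le\hat\Delta+T^{-1.1}. \tag{18}$$

In the other direction, (13) and (14) at $p=y$, together with regularity and (9), give

$$\Delta(y+\Phi_r(y))\le c\varphi(r)+r^{-1.1}\le\varphi(r),\qquad\hat\Delta(y-\Phi_T(y))\le C\tau . \tag{19}$$

By (9) and (17) with $\psi=0$, we have $\Delta\ge0$. As $r\to\infty$, $\Phi_r(y)$ tends weakly to zero, so (19) and weak lower semicontinuity give $\Delta(y)=0$. Thus $y\in\partial f_i^*(y)$.

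Next, $h\in\partial\Delta(b)$ and $h\in\partial\hat\Delta(d)$. Comparing with the points $y$ and $y-\Phi_T(y)$, we find $\Delta(b)\le C\|h\|$ and $\hat\Delta(d)\le C(\|h\|+\tau)$. Applying (17) and (18) to $\psi/8$, we obtain for continuous convex $\psi$

$$\psi(p+\Phi_r(p))\le\|p-y\|^2\ \text{ for all }p\text{ and }r\ge T\ \Longrightarrow\ \psi(b)\le C\|h\|, \tag{20}$$

$$\psi(p-\Phi_T(p))\le\|p-y\|^2\ \text{ for all }p\ \Longrightarrow\ \psi(d)\le C(\|h\|+\tau). \tag{21}$$

(i) By (6), $\|\Phi_T(p)-\Phi_T(y)\|^2\le2T^{0.96}\|p-y\|^2$. So (21), with $h=0$, applies to

$$\psi(x)=\tfrac16T^{-0.96}\|x-y+\Phi_T(y)\|^2$$

and gives the stated bound.

(ii) Let $x=p\pm\Phi_r(p)$ and $x'=p'\pm\Phi_{r'}(p')$, with $r,r'\ge T$ and arbitrary signs. Put $\rho^2=\|p-y\|^2+\|p'-y'\|^2$. By (6) and (9),

$$|\langle\Phi_r(p),\Phi_{r'}(p')\rangle|\le\exp(-T^{0.9}\|p-p'\|^2).$$

If $\rho^2\le s^2/8$, then $\|p-p'\|\ge s/2$, and the right-hand side is at most $4T^{-0.9}s^{-2}$. Otherwise it is at most $1\le8\rho^2s^{-2}$. The other three terms of $\langle x-y,x'-y'\rangle$ contribute at most

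$$\|p-y\|\,\|p'-y'\|+\|p-y\|+\|p'-y'\|\le s+\rho^2s^{-2}.$$

Altogether,

$$\tfrac19s^2\big(|\langle x-y,x'-y'\rangle|-s\big)-\tfrac49T^{-0.9}\le\|p-y\|^2+\|p'-y'\|^2 .$$

The left-hand side is convex in $x$ and in $x'$ separately. With $x'$ fixed, (20) and (21) allow us to replace $x$ by $b$ or $d$, and $\|p-y\|^2$ by $C(\|h\|+\tau)$. The same implications at $y'$ then allow us to replace $x'$ by $b'$ or $d'$, and $\|p'-y'\|^2$ by $C(\|h'\|+\tau)$. The sum of the four resulting inequalities gives (ii).

(iii) We have $\|q\|\le c\beta(t')\le2/t$. Put $z=y+\Phi_t(y)$ and $\varepsilon=t^{-1.04}+(16+4\lambda)t^{-2}$. We check the hypothesis of (17) for $\psi(x)=\langle q,x-z\rangle-\varepsilon$. Write

$$\langle q,p+\Phi_r(p)-z\rangle=\langle q,p-y\rangle+\langle q,\Phi_r(p)-\Phi_r(y)\rangle+\chi,$$

where

$$\chi=\frac c\lambda\,\langle\gamma(t')-\gamma(t),\,\gamma(r)-\gamma(t)\rangle .$$

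The first term is at most $\frac1{16}\|p-y\|^2+16t^{-2}$. The vector $q$ is a combination of vectors $\Gamma_{im}(y)$ with $\delta_m^{-2}\le t^{0.96}$. By (6) and (8), the second term is therefore at most

$$\|q\|\,t^{0.96}\|p-y\|^2\le\tfrac1{16}\|p-y\|^2 .$$

It remains to show that

$$\chi+r^{-1.1}\le c\varphi(r)+t^{-1.04}+4\lambda t^{-2}. \tag{22}$$

If $r<t^{0.95}$, then $\chi\le2\|q\|\le4r^{-1.05}$, and (22) follows from (9).

Suppose that $r\ge t^{0.95}$, so that $r^{-1.1}\le t^{-1.04}$. If $r\le t$, then, since $\beta$ is decreasing,

$$\chi\le c\beta(t')\int_r^t\beta\le c\varphi(r)+\lambda\beta(t')^2 .$$

If $r>t$, then $\langle\gamma(t')-\gamma(t),\gamma(r)\rangle\le0$, and so

$$\chi\le\frac c{2\lambda}\|\gamma(t)-\gamma(t')\|^2\le\lambda\beta(t')^2 .$$

As $\beta(t')\le2/t$, this proves (22).

Now (17) and (19) give

$$\langle b-z,h\rangle\ge\Delta(b)-\Delta(z)\ge\langle b-z,q\rangle-\varepsilon-\varphi(t).$$

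The strong convexity of $\hat f_i$ gives

$$\langle d-\bar d,h-q\rangle\ge\tau\|d-\bar d\|^2-\|d-\bar d\|\,\|q\|\ge-\frac{\|q\|^2}{4\tau}\ge-T^{0.98}t^{-2}.$$

Add these two inequalities and use $\varepsilon\le C(1+\lambda)\varphi(t)$. ∎

*Proof of Theorem 2.* Fix the steps, the function $x_0(\cdot)$ and a three-dimensional cube $\Omega$. Let $\Omega'$ be a larger concentric cube in the same affine subspace, and $\omega$ a unit vector parallel to it. Below, $C$ may depend on these data but not on $i$ or $n$, and $i$ is large. For each $y$ and $n$, fix a representation (15) of $x_n(y)\in A^{-1}(y+h_n(y))$, and denote its terms by $w_n^i(y)$.

*Step 1: the iterates reach the beginning of the curve.* Since the steps are bounded, the sum of $\lambda_n/\sigma_n$ over the indices with $c_i^{-5}\le\sigma_n\le K_i$ is at least $\frac12c_i^{-9}$. By Lemma 1,

$$\sum_n\frac{\lambda_n}{\sigma_n}\,\sigma_n^2\int_{\Omega'}\|h_n\|^2\le C .$$

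So there is an index $n_i$ with

$$c_i^{-5}\le\sigma_{n_i}\le K_i,\qquad\sigma_{n_i}^2\int_{\Omega'}\|h_{n_i}\|^2\le Cc_i^9 .$$

Put $s_i=c_i^2\sigma_{n_i}^{-1/2}$ and $y_i=y+s_i\omega$. The last estimate and Lemma 2 give

$$s_i^{-4}\int_\Omega\big(\|h_{n_i}(y)\|^2+\|h_{n_i}(y_i)\|^2\big)\,dy\le Cc_i,\qquad\int_\Omega\|x_{n_i}(y_i)-x_{n_i}(y)\|^2\,dy\le Cc_i^4 .$$

Combine these estimates with Lemma 4 for $\Omega'$. After passing to a subsequence of indices $i$, the following holds for almost every $y\in\Omega$: the points $y$ and $y_i$ are $i$-regular for all large $i$, and

$$\|h_{n_i}(y)\|+\|h_{n_i}(y_i)\|=o(s_i^2),\qquad\|x_{n_i}(y_i)-x_{n_i}(y)\|=o(c_i). \tag{23}$$

Fix such a point $y$. All limits below are taken along the subsequence.

Let $W_i=w^i_{n_i}(y)-2y$ and $W_i'=w^i_{n_i}(y_i)-2y_i$. Since $s_i^{1/2}=o(c_i)$, (16) and (23) imply $W_i-W_i'\to0$. By (8) we have $s_i^{-2}T_i^{-0.9}\le c_i$, so Lemma 5(ii) and (23) imply $\langle W_i,W_i'\rangle\to0$. Together these give

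$$w^i_{n_i}(y)-2y\to0 . \tag{24}$$

*Step 2: the iterates follow the curve for ever.* By Lemma 5(i) and (15), there is a point $x^*\in A^{-1}y$, depending on $i$, with a representation whose $i$-th term is $y+\bar d$. For $n\ge n_i$ put

$$t_n=T+\sigma_n-\sigma_{n_i},\qquad v_n=\pi(x_n-x^*)-c\,\Phi_{t_n}(y)\in H_i .$$

We have $t_n\ge\sigma_n$, because $T\ge K_i$. By Lemma 1, $\|h_n\|\le C/\sigma_n\le1$. Hence (16) gives

$$\big\|v_n-c\big(w_n^i-y-\bar d-\Phi_{t_n}(y)\big)\big\|\le C\sigma_n^{-1/2}. \tag{25}$$

For $n=n_i$, the expression in parentheses equals

$$(w^i_{n_i}-2y)-(\bar d-y+\Phi_T(y)),$$

which tends to zero by (24) and Lemma 5(i). Since $\sigma_{n_i}^{-1/2}\le c^{5/2}$, it follows that $\|v_{n_i}\|=o(c)$.

For $n>n_i$ let $q_n=c\,(\Phi_{t_{n-1}}(y)-\Phi_{t_n}(y))/\lambda_n$. Then $v_{n-1}-v_n=\lambda_n(\pi h_n-q_n)$. As $v_n\in H_i$,

$$\|v_n\|^2-\|v_{n-1}\|^2\le2\langle v_n,v_n-v_{n-1}\rangle=-2\lambda_n\langle v_n,h_n-q_n\rangle .$$

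The steps are bounded, so $t_n\le2t_{n-1}$ and Lemma 5(iii) applies. Together with (25) and the bound $\|h_n-q_n\|\le C/\sigma_n$, it yields

$$\|v_n\|^2-\|v_{n-1}\|^2\le C\lambda_n\big(\varphi(t_n)+T^{0.98}t_n^{-2}+\sigma_n^{-3/2}\big).$$

Sum over $n$, bound the sums by integrals, and use (8). We obtain

$$\sup_{n\ge n_i}\|v_n\|^2\le\|v_{n_i}\|^2+C\Big(\int_T^\infty\varphi+T^{-0.02}+\sigma_{n_i}^{-1/2}\Big)=o(c^2).$$

We can therefore fix an index $i$ such that $\|v_n\|\le c/2$ for all $n\ge n_i$. For each such $n$, the unit vectors $\Phi_{t_n}(y)$ and $\Phi_{t_{n'}}(y)$ are orthogonal once $n'$ is large enough. Then

$$\|x_n-x_{n'}\|\ge(\sqrt2-1)\,c .$$

So no subsequence of $\{x_n(y)\}$ converges strongly. Since countably many cubes cover the affine subspace, the theorem is proved. ∎

**COROLLARY 1.** *Let $A$, the steps and the starting point be as in Theorem 2. Let $y$ be a Gaussian random vector in $H$, with any mean and any covariance of rank at least three. With probability one, the sequence (1) converges weakly but not strongly.*

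*Proof.* By (2), the set of right-hand sides for which $\{x_n\}$ is a Cauchy sequence is Borel. Diagonalizing the covariance, write $y$ as the sum of two independent random vectors, one of which has a density on a three-dimensional subspace. Condition on the other and apply Theorem 2. ∎

The last corollary concerns the mappings $P=(I+A)^{-1}$ and $Q=I-P$ considered in [15].

**COROLLARY 2.** *There is a proximal mapping $P$ on $H$ such that every translate $P+y$ has a fixed point and the following holds. For each $z\in H$ and each Gaussian vector $y$ as in Corollary 1, the iterates $(P+y)^nz$ almost surely fail to converge strongly.*

*Proof.* Take $A$ from Theorem 2. If $Ax=y$, then $x+y$ is a fixed point of $P+y$. The sequence $(P+y)^nz-y$ is the sequence (1) with $\lambda_n=1$ and $x_0(y)=z-y$, so Corollary 1 applies. ∎

*Remark 1.* The mapping $Q$ is the gradient of the Moreau envelope of $f$. Corollary 2 is therefore also a statement about the gradient method with unit step for the equation $Qz=y$.

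*Remark 2.* Some restriction on the dependence of $x_0$ on $y$ is necessary in Theorem 2, as the Borel choice $x_0=\bar x(y)$ shows. The proof of Theorem 1 uses the function $f$ in an essential way, and we do not know whether that theorem holds for all surjective maximal monotone operators.
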